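# Exact generation of discrete random variables with integer keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete random variable can be generated by giving each outcome an independent random key, whose law depends only on its weight, and selecting the largest key. Such keys must be continuous, so they cannot be stored. We ask what changes when the law of a key may also depend on the label of its outcome. For every number $n$ of labels we construct integer keys that are exact on all subsets of labels and for all positive real weights. With probability $1-\varepsilon$, a key of weight $\alpha$ has $O(\log(n+|\log\alpha|+\log\frac1\varepsilon))$ bits, and this order is optimal. As a step of the proof, we construct $n$ loaded dice with polynomially many faces that fairly select a first player from every subset of $n$ players. With equally likely faces, exponentially many are needed.

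## 1. Introduction

The goal of this paper is to decide whether the largest-key method for generating a discrete random variable needs real numbers. The answer joins two subjects: scalable random generation, and the design of dice that decide who plays first.

In the *largest-key method*, each row of a table draws an independent key from a law determined by its weight, and a single maximum selects a row. Gumbel keys select each row with probability proportional to its weight. Yellott [13] showed that they are the only additive keys that do so, and Dagsvik [6] treated nonadditive keys on an infinite set of alternatives. Aletti [2] calls a family of key laws $\{F_\alpha,\alpha>0\}$ *max-compatible* when the selection is always exact. He proves that these families are precisely those with $F_\alpha=F^\alpha$ and $F$ continuous. So no exact key is a finite word.

*Adaptive refinement* is the usual way around this obstacle. The holders of the real numbers reveal further digits until the outcome is determined; see Brassard, Devroye and Gravel [4] for general protocols. The expected communication is finite, but the number of exchanges is unbounded. The key is no longer written once and then left to an associative operation.

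*Go-first dice* solve the problem with finite keys when all the weights are equal; see Ford, Grime, Harshbarger and Pollock [8]. Each player has a different die, and all players are equally likely to roll the highest number. Gavenčiak, Haeupler and Rozhoň [9, Section 5.1] show that $n(n+1)/2$ faces in total are optimal if only the full set of $n$ players must be treated fairly. They also observe that fairness on all subsets forces every prime $p\le n$ to divide the product of the face numbers of any $p$ dice. Some die then has $e^{\Omega(n)}$ faces. Similarly, *min-wise independent* families of permutations, which use shared randomness, have exponential size even when the permutations are not equally likely [5].

We keep the independent local keys and the single maximum of [2], and we let each row use its own label, as dice do. We obtain two results.

- For every $n$ there are exact **integer** keys for all positive real weights. Their length is optimal up to a constant factor, jointly in $n$, the range of the weights and the tail probability.
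- There are loaded dice with **polynomially many** faces that are fair on all subsets.

We know of no earlier exact discrete keys for a continuum of weights, and of no earlier subexponential bound for such dice.

There is a price. The laws depend on a bound $n$ on the number of labels, and the length of a key has no deterministic bound. We prove that both features are unavoidable. Our constants are large, and we make no claim of practical efficiency.

Section 2 gives two examples. Section 3 states the results and outlines the construction, and Section 4 lists some open questions. The proofs are in Appendix B, after two lemmas on polynomials in Appendix A.

## 2. Motivating examples

**Example 1 (An integer column).** In the SQL setting of [2], a row of weight $\alpha$ receives the key $\texttt{RND2}=\log\alpha-\log(-\log U)$, where $U$ is uniform on $(0,1)$. Suppose instead that this column must hold integers, with laws depending on $\alpha$ only. Then two rows of equal weight tie with positive probability.

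Breaking ties uniformly at random does not restore exactness, whatever the integer laws are. It amounts to adding an independent uniform variable to each key, which gives continuous cumulative functions $F_\alpha$ that are linear between consecutive integers. As in the moment argument of [2], exactness for the weights $(1,2,2)$, $(1,2,1,1)$ and $(1,1,1,1,1)$ would give
$$\int (F_2-F_1^2)^2\,dF_1=\tfrac15-\tfrac25+\tfrac15=0 .$$
But on an interval $[k,k+1]$ where $F_1$ increases, $F_2$ is linear and $F_1^2$ is not.

A row, however, also knows which outcome it represents. Number the outcomes from $1$ to $n$. With the keys of Theorem 3.1, the query

```sql
SELECT ID, MAX(RND2) FROM MyTable GROUP BY ID;
```

returns, for each `ID`, an integer whose residue modulo $n$ is an exact sample.

**Example 2 (Three loaded dice).** Distribute the faces $1,\dots,8$ among three dice as follows.

| face | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
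|---|---|---|---|---|---|---|---|---|
| die | A | C | B | C | A | C | B | C |
| probability | 1/4 | 1/3 | 2/3 | 1/3 | 3/4 | 1/6 | 1/3 | 1/6 |

Each die beats each other die with probability $1/2$, and beats both with probability $1/3$. For $n$ dice there are exponentially many such equations. For real weights there is a continuum of them, and each die must be loaded without knowing the weights of the others.

### 2.1 Tables that change with time

The law of one of our keys involves neither the other weights nor the set of rows present. The update rules of [2, Section 2.1] therefore carry over, for updates chosen independently of the keys. A modified row redraws its key, a deleted row is dropped, and an inserted row takes any unused label.

## 3. Theoretical and applied results

We write $[n]=\{1,\dots,n\}$, with $n\ge2$. Logarithms are natural unless a base is shown.

**Definition 1.** A family $\{F_{i,\alpha}: i\in[n],\ \alpha>0\}$ of laws on $\mathbb R$ is a *labelled max-compatible family of size $n$* if, for all weights $\alpha_1,\dots,\alpha_n>0$, independent keys $X_j$ with laws $F_{j,\alpha_j}$ satisfy
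$$P\big(X_i>X_j\text{ for all }j\in S\setminus\{i\}\big)=\frac{\alpha_i}{\sum_{j\in S}\alpha_j},\qquad i\in S\subseteq[n]. \tag{1}$$

We denote by $X_{i,\alpha}$ a variable with law $F_{i,\alpha}$. The case $|S|=2$ shows that different rows tie with probability zero. The main result is the following.

**Theorem 3.1 (Exact integer keys).** *There is an absolute constant $C$ with the following property. For every $n\ge2$ there is a labelled max-compatible family of size $n$ such that $X_{i,\alpha}\in i+n\mathbb Z$ and*
$$P\Big(|X_{i,\alpha}|>\big(n+|\log\alpha|+\log\tfrac1\varepsilon\big)^{C}\Big)\le\varepsilon \tag{2}$$
*for all $i\in[n]$, $\alpha>0$ and $0<\varepsilon<1/2$.*

Here $\varepsilon$ is the probability that a key is long; the sampling error is zero. Integrating (2) shows that the expected number of bits is $O(\log(n+|\log\alpha|))$.

### 3.1 Length of the keys

**Theorem 3.2 (Lower bounds).** *Consider any labelled max-compatible family of size $n$.*

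*(a) Every atom of every $F_{i,\alpha}$ has mass at most $4/\sqrt n$.*

*(b) Let $R\ge2$ and $0<\varepsilon<1/2$, and let $M\ge0$ be an integer. Suppose that the keys are integers and that $P(|X_{i,\alpha}|>M)\le\varepsilon$ for all $i$ and all $\alpha\in[1,R]$. Then*
$$2M+2\ \ge\ \tfrac18\max\big\{\sqrt n,\ \log R,\ \log\tfrac1\varepsilon\big\}.$$

Part (a) is a quantitative, labelled form of the continuity lemma [2, Lemma B.1]. It shows that no discrete family serves infinitely many labels. Part (b) rules out keys of bounded length, even for two rows with weights in $[1,2]$. Together, the two theorems give the optimal order.

**Corollary 3.3.** *For $R\ge2$ and $0<\varepsilon<1/2$, let $b$ be the least positive integer such that some integer-valued labelled max-compatible family of size $n$ has $P(|X_{i,\alpha}|\ge2^b)\le\varepsilon$ for all $i$ and all $\alpha\in[1,R]$. Then*
$$b=\Theta\Big(\log\big(n+\log R+\log\tfrac1\varepsilon\big)\Big),$$
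*with absolute constants. For each $n$, a single family attains this order for all $R$ and $\varepsilon$.*

### 3.2 Loaded go-first dice

**Theorem 3.4 (Polynomially many faces).** *There are $n$ independent integer random variables, each taking $O(n^{22})$ values, such that for all $i\in S\subseteq[n]$ the $i$-th is the largest of those in $S$ with probability exactly $1/|S|$.*

We have not optimized the exponent. Some power of $n$ is necessary, since the proof of Theorem 3.2(a) uses equal weights only.

### 3.3 Discrete choice and sampling without replacement

With $\alpha_i=e^{s_i}$, equation (1) is the multinomial logit model. On a finite set of named alternatives, this model is therefore generated by independent integer utilities, each depending only on its own alternative and score. Such utilities are not strictly increasing transforms of Gumbel variables.

The same keys also give the weighted samples without replacement of Efraimidis and Spirakis [7].

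**Corollary 3.5.** *In a labelled max-compatible family, for every $S\subseteq[n]$ and $k\le|S|$, the unordered set of the $k$ rows of $S$ with the largest keys has the same law as with Gumbel keys.*

### 3.4 Guide to the construction

The cumulative functions of $n$ keys trace a monotone path in $[0,1]^n$, and the probabilities in (1) are line integrals along it. Gumbel keys trace the curve $u\mapsto(u^{\alpha_1},\dots,u^{\alpha_n})$. Integer keys without ties trace a staircase. We need a staircase with the same integrals as the curve, and whose $j$-th coordinate depends on $\alpha_j$ alone.

For equal weights the curve is the diagonal. The error of a staircase that moves the coordinates cyclically is governed by polynomials in only two variables, so polynomially many corrections cancel it. Rearranging the corners of such staircases then lets us add prescribed small terms to the integrals.

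For general weights we cut the curve into arcs and replace each by a polynomial arc, which is an image of a diagonal in higher dimension. This leaves a rapidly convergent series of errors. Each term of the series is cancelled on a later arc, and each arc receives only finitely many terms.

For pairwise comparisons, the link between independent variables and monotone paths underlies the work of Abels and Vinberg [1]. Correcting line integrals by small loops is a standard device of geometric control [12].

## 4. Conclusions

The continuity of exact keys comes from using the same laws for all rows, or for unboundedly many rows. On finitely many labelled rows, integers of logarithmic length are enough.

Three questions remain. What is the right exponent in Theorem 3.4? Is there a construction simple enough for practical use? Can the whole ranking, and not only each top set, have the same law as with Gumbel keys when keys have $O(\log n)$ bits? Ranking probabilities are iterated line integrals, and our proof does not control them.

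## Appendix A. Basic results on polynomials

We use Markov's inequality [3]: a polynomial $Q$ of degree at most $N$ on an interval of length $\ell$ satisfies $\|Q'\|_\infty\le2N^2\|Q\|_\infty/\ell$.

Put $G=G_N=8(N+1)^2$. Let $\mathcal P_N$ be the space of real polynomials in two variables, of degree at most $N$ in each, with the supremum norm on $[0,1]^2$. The first lemma is the standard norming-set argument; compare [10].

**Lemma A.1.** *Divide $[0,1]^2$ into $G^2$ equal closed squares, and choose a point $z$ in each. Every linear functional $\Lambda$ on $\mathcal P_N$ can be written as $\Lambda(Q)=\sum_zc_zQ(z)$ with $\sum_z|c_z|\le2\|\Lambda\|$.*

*Proof.* By Markov's inequality, $Q$ varies on each square by at most $4N^2\|Q\|/G\le\|Q\|/2$. Hence $\|Q\|\le2\max_z|Q(z)|$. As a functional of the vector $(Q(z))_z\in\ell^\infty$, $\Lambda$ is therefore well defined and has norm at most $2\|\Lambda\|$. Extend it by the Hahn–Banach theorem. ∎

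**Lemma A.2.** *For every integer $m\ge1$ there are real sequences $(a_k)_{k\in\mathbb Z}$ and $(b_k)_{k\in\mathbb Z}$ that vanish for $|k|>G^2m$, have increments at most $2/m$ in absolute value, and satisfy*
$$\sum_k a_kQ(k)=\sum_k b_kQ(k)=\sum_k a_kb_kQ(k)=0,\qquad \sum_k a_{k+1}b_kQ(k)=Q(0)$$
*for every polynomial $Q$ of degree at most $N$.*

*Proof.* Let $J=\{m,\dots,Gm-1\}$, and let $V$ be a polynomial of degree at most $N+1$. At least $m$ points of $J$ lie within distance $2m$ of a maximum point of $|V|$ on $[-1,Gm-1]$. At each of them, Markov's inequality shows that $|V|$ is at least $1-4(N+1)^2/G=1/2$ times its maximum. Thus
$$|V(-1)|\le\frac2m\sum_{j\in J}|V(j)| .$$
By the Hahn–Banach theorem there are numbers $|c_j|\le2/m$ with $\sum_{j\in J}c_jV(j)=V(-1)$ for all such $V$.

For $k\ge0$ put $h_k=\sum_{j\in J,\,j\ge k}c_j$. Then $h_k=1$ for $k\le m$ and $h_k=0$ for $k\ge Gm$. Given $Q$, choose $V$ with $V(j)-V(j-1)=Q(j)$ and $V(-1)=0$. We obtain
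$$\sum_{k\ge0}h_kQ(k)=\sum_{j\in J}c_jV(j)=0. \tag{3}$$

Let $\bar h$ be the same sequence built with $Gm$ in place of $m$. It also satisfies (3), and it equals $1$ on $\{0,\dots,Gm\}$. Define
$$(a_k,b_k)=(-\bar h_{-k},\,h_{-k})\quad(k\le0),\qquad (a_k,b_k)=(-h_{k-1},\,\bar h_{k-1})\quad(k\ge1).$$
The supports and increments are as claimed. The product $a_kb_k$ equals $-h_{-k}$ for $k\le0$ and $-h_{k-1}$ for $k\ge1$. By (3), each of the first three sums vanishes separately over $k\le0$ and over $k\ge1$.

Finally, $a_{k+1}b_k=-h_{|k|}$ for all $k$. The sums of $h_{|k|}Q(k)$ over $k\ge0$ and over $k\le0$ both vanish, and they share the term $Q(0)$. This gives the last identity. ∎

## Appendix B. Proofs of the main results

### B.1 Keys as staircases

Let $\Omega_N$ be the space of forms $\omega=\sum_iP_i\,dx_i$ on $\mathbb R^N$, where each $P_i$ is a polynomial that is affine in every variable and does not involve $x_i$. This space is preserved by permutations of the coordinates and by substitutions $x_j\mapsto y_j+u_jx_j$. For $i\ne j$ put $D_{ij}=\partial_iP_j-\partial_jP_i$. This polynomial involves neither $x_i$ nor $x_j$, and
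$$d\omega_z(a,b)=\sum_{i\ne j}a_ib_jD_{ij}(z).$$
Two paths are *equivalent* if every $\omega\in\Omega_N$ has the same integral along both. The *diagonal* $[0,\mathbf 1]$ is the segment from $0$ to $\mathbf 1=(1,\dots,1)$. Inequalities and absolute values of vectors are coordinatewise.

A *staircase* is a finite or doubly infinite sequence of steps, numbered by consecutive integers. Each step increases one coordinate, its *direction*, by a nonnegative amount, its *length*. A staircase from $0$ to $\mathbf 1$ defines independent keys: if step $k$ has direction $i$, its length is the probability that $X_i=Nk+i$. During that step $x_j=P(X_j<Nk+i)$ for every $j\ne i$. Therefore
$$P\big(X_i>X_j\text{ for all }j\in S\setminus\{i\}\big)=\int\omega_{S,i},\qquad \omega_{S,i}=\prod_{j\in S\setminus\{i\}}x_j\;dx_i\in\Omega_N. \tag{4}$$

### B.2 Equal weights

A *round* consists of $N$ steps, in the directions $1,\dots,N$ in this order. Put $\delta_N=1/(64G^8N^4)$.

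**Proposition B.1.** *The diagonal of $\mathbb R^N$ is equivalent to a staircase from $0$ to $\mathbf 1$ made of at most $64G^9N^4$ rounds. All steps of the first round have length $\delta_N$.*

*Proof.* **The error of a round.** The integral of $\omega$ along the round from $y$ to $x$ is
$$I(x,y)=\sum_i(x_i-y_i)\,P_i(x_1,\dots,x_{i-1},y_{i+1},\dots,y_N).$$
Every monomial of $I$ has two properties:

1. for each $j$, it has total degree at most one in $(x_j,y_j)$;
2. the indices of its $x$-variables are smaller than those of its $y$-variables.

Hence $J_{ij}=\partial_{x_i}\partial_{y_j}I$ vanishes unless $i<j$. Let $f(s,t)=I(s\mathbf 1,t\mathbf 1)$. Then $f(t,t)=0$ and $\partial_1f(t,t)=\sum_iP_i(t\mathbf 1)$. For $t<s$ it follows that
$$\int_{[t\mathbf 1,s\mathbf 1]}\omega-f(s,t)=\int_t^s\big(\partial_1f(u,u)-\partial_1f(u,t)\big)\,du=\sum_{i<j}\ \iint_{t<v<u<s}J_{ij}(u\mathbf 1,v\mathbf 1)\,dv\,du. \tag{5}$$

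**A mesh with varying widths.** Put $\ell=1/(G^2N^2)$, $K=16G^4N^2$ and $\delta=\delta_N$. Then
$$\delta=\frac{\ell}{4G^2K},\qquad \sqrt\delta=\frac{\ell}{8G^2}.$$
Divide $[0,1]$ into $G$ equal intervals, and each interval into $GN^2$ *windows* of length $\ell$. In each interval, assign a separate window to each triple $(i,j,g)$ with $i<j$ and $g\in[G]$, and call $g$ its type. Leave the first window of $[0,1]$ unassigned. Unassigned windows have type $G$.

Cut a window of type $g$ into $4G^2m_g$ equal parts, where $m_g=\lceil KG/g\rceil$. The width $\Delta$ of these parts satisfies
$$\frac{g-1}G\le\frac\Delta\delta=\frac K{m_g}\le\frac gG. \tag{6}$$
For $g\ge2$, the first inequality holds because $KG/g+1\le KG/(g-1)$.

We obtain a mesh $0=t_0<t_1<\cdots$ of $[0,1]$ with at most $G^2N^2\cdot4G^2\cdot KG=64G^9N^4$ parts. Join the consecutive points $t_k\mathbf 1$ by rounds. By (5), the integral along the diagonal exceeds the integral along this staircase by $\sum_{i<j}\Lambda(Q_{ij})$, where
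$$Q_{ij}(v,r)=J_{ij}\big((v+\delta r)\mathbf 1,v\mathbf 1\big),\qquad \Lambda(Q)=\sum_k\iint_{t_k<v<u<t_{k+1}}Q\Big(v,\frac{u-v}\delta\Big)\,dv\,du .$$
Here $Q_{ij}\in\mathcal P_N$ and $\|\Lambda\|\le\delta/2$.

Let window $w$ have midpoint $\tau_w$ and parts of width $\Delta_w$. By (6), the windows assigned to a fixed pair $(i,j)$ supply one point $(\tau_w,\Delta_w/\delta)$ for each square of Lemma A.1. So there are numbers $|c_w|\le\delta$, independent of $\omega$, such that
$$\Lambda(Q)=\sum_{w\text{ assigned to }(i,j)}c_w\,Q(\tau_w,\Delta_w/\delta),\qquad Q\in\mathcal P_N. \tag{7}$$

**The correction.** Let $w$ be assigned to $(i,j,g)$. Its mesh points give the vertices $p_k=(\tau_w+k\Delta_w)\mathbf 1$, for $|k|\le2G^2m_g$. Take the sequences of Lemma A.2 with $m=m_g$, and choose $A,B$ with $AB=c_w$ and $|A|,|B|\le\sqrt\delta$. Replace $p_k$ by
$$p_k+Aa_ke_i+Bb_ke_j ,$$
where $e_i,e_j$ are coordinate vectors. The ends of the window do not move. All lengths remain nonnegative, because $2\sqrt\delta/m_g=\Delta_w$.

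By property 1, the change in $I(p_{k+1},p_k)$ is a combination of $a_k,a_{k+1},b_k,b_{k+1}$ and of the products
$$a_kb_k,\qquad a_{k+1}b_{k+1},\qquad a_{k+1}b_k,\qquad a_kb_{k+1}.$$
The coefficients are polynomials in $k$ of degree at most $N$. By property 2, the coefficient of $a_kb_{k+1}$ is zero. The coefficient of $a_{k+1}b_k$ is $AB\,J_{ij}(p_{k+1},p_k)$. By Lemma A.2, the total change over the window is
$$AB\,J_{ij}(p_1,p_0)=c_w\,Q_{ij}(\tau_w,\Delta_w/\delta).$$
Make this change in every assigned window. By (7), the changes add up to the missing amount $\sum_{i<j}\Lambda(Q_{ij})$. The first window is untouched, and its parts have width $\delta$. ∎

*Proof of Theorem 3.4.* Take $N=n$ in Proposition B.1 and use (4). The integral of $\omega_{S,i}$ along the diagonal is $1/|S|$. Each key has at most one value per round, and $64G_n^9n^4=O(n^{22})$. ∎

### B.3 Adding prescribed small terms

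**Lemma B.2.** *Let $y\in\mathbb R^N$, $u\ge0$ and $i\ne j$. Let $0\le A\le\delta_Nu_i$, $0\le B\le\delta_Nu_j$ and $\sigma=\pm1$. There is a staircase from $y$ to $y+u$, with $O(N^{23})$ steps, along which every $\omega\in\Omega_N$ has integral*
$$\int_{[y,y+u]}\omega+\sigma AB\,D_{ij}(y).$$
*Its directions depend only on $N,i,j,\sigma$. Given these, its lengths in direction $l$ depend only on $u_l$, on $A$ if $l=i$, and on $B$ if $l=j$.*

*Proof.* Permute the coordinates in Proposition B.1 so that the first two directions are $i,j$. Then apply $x_l\mapsto y_l+u_lx_l$. The result is equivalent to the segment. Replace its first two steps by four steps, in the directions $i,j,i,j$, of lengths
$$\delta_Nu_i-A,\qquad B,\qquad A,\qquad \delta_Nu_j-B .$$
The two paths differ by the clockwise boundary of an $A\times B$ rectangle in the $(x_i,x_j)$-plane through $y$. On that plane $D_{ij}$ is constant, so the integral changes by $-AB\,D_{ij}(y)$. Exchanging the roles of $(i,A)$ and $(j,B)$ gives the other sign. ∎

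**Lemma B.3.** *There is an absolute constant $C_1$ with the following property. Let $N\ge2$, $q\ge1$ and $\eta=(Nq)^{-C_1}$. Let $v^h,a^h,b^h\in[-\eta,\eta]^N$ for $h\in[q]$. There is a staircase from $0$ to $\mathbf 1$, with at most $1/\eta$ steps, along which every $\omega\in\Omega_N$ has integral*
$$\int_{[0,\mathbf 1]}\omega+\sum_{h=1}^qd\omega_{\mathbf 1+v^h}(a^h,b^h). \tag{8}$$
*For given $N$ and $q$, its directions are fixed, and its lengths in direction $j$ depend only on the $j$-th coordinates of the given vectors.*

*Proof.* A *task* is a tuple $(h,i,j,r)$ with $h\in[q]$, $i\ne j$ and $r\in[6]$. Let $T=6qN(N-1)$ be the number of tasks. Divide $[0,1]$ into $G$ equal intervals, and each of these into $GT$ cells of length $\ell=1/(G^2T)$. In each interval, assign one cell to each pair formed by a task and a number $g\in[G]$.

Put $\pi_h(t,\lambda)=t\mathbf 1+\lambda v^h$. Consider a cell with midpoint $\tau$, assigned to $(h,i,j,r)$ and $g$. Replace the corresponding piece of the diagonal by two segments that meet at the *apex* $\pi_h(\tau,g/G)$. Doing so in all cells gives a polygonal path. If $\eta\le\ell/4$, every coordinate increases by at least $\ell/4$ along each of its segments.

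The two segments and the piece they replace are the image under $\pi_h$ of the boundary of a triangle. Let $E_h\subseteq[0,1]^2$ be the union of the triangles with index $h$. By Stokes' theorem, the integral along the polygonal path is
$$\int_{[0,\mathbf 1]}\omega-\sum_h\iint_{E_h}d\omega_{\pi_h(t,\lambda)}(\mathbf 1,v^h)\,dt\,d\lambda .$$
To reach (8) we must add, for each $h$ and each $i\ne j$, the amount
$$v_j^h\iint_{E_h}Q+a_i^hb_j^h\,Q(1,1),\qquad Q=D_{ij}\circ\pi_h\in\mathcal P_N. \tag{9}$$

Write $v_j^h=\sqrt\eta\cdot(v_j^h/\sqrt\eta)$, and split $v_j^h$, $a_i^h$ and $b_j^h$ into positive and negative parts. Then (9) becomes a sum of six terms $AB\,\Lambda(Q)$, one for each task $(h,i,j,r)$. In each term:

- $A\in[0,\sqrt\eta]$ depends only on $i$-th coordinates;
- $B\in[0,\sqrt\eta]$ depends only on $j$-th coordinates;
- $\Lambda$ is $\pm\iint_{E_h}$ or $\pm$ evaluation at $(1,1)$, so it has norm at most one and does not depend on the vectors.

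By Lemma A.1, $\Lambda(Q)=\sum c\,Q(\tau,g/G)$, summed over the cells of the task. The coefficients satisfy $|c|\le2$ and do not depend on the vectors. Moreover, $Q(\tau,g/G)$ is the value of $D_{ij}$ at the apex of the cell.

On the segment leaving that apex, apply Lemma B.2 with the numbers $|c|A$ and $B$ and with the sign of $c$. This is allowed if $2\sqrt\eta\le\delta_N\ell/4$. On the other segments apply it with both numbers zero. The resulting staircase has the integral (8) and the stated dependence on the vectors. It has $O(N^{23}/\ell)$ steps. Both $1/\ell$ and $1/\delta_N$ are bounded by fixed powers of $Nq$, so all the requirements hold for a large enough $C_1$. ∎

### B.4 Real weights

We now work in $\mathbb R^n$, with weights $\alpha_1,\dots,\alpha_n$. A vector depending on the weights is *local* if its $j$-th coordinate depends on no weight other than $\alpha_j$. A staircase is *local* if its directions do not depend on the weights and its vertices are local.

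For $m\in\mathbb Z$ put
$$y^m=\big(e^{-\alpha_j2^{-m}}\big)_{j},\qquad \mu^m=y^m-y^{m-1}>0 .$$
The *$m$-th octave* $\gamma_m$ is the arc of the curve $u\mapsto(u^{\alpha_j})_j$ from $y^{m-1}$ to $y^m$. With $\beta_j=\alpha_j2^{-m}$ and $p_r(\beta)=e^{-2\beta}\beta^r/r!$, we parametrize it as
$$\gamma_m(s)_j=e^{-\beta_j(2-s)}=\sum_{r\ge0}p_r(\beta_j)\,s^r,\qquad 0\le s\le1 .$$
This expansion is the usual representation of a Gumbel key as the largest point of a Poisson process; see [11]. For an integer $\nu\ge1$ define
$$\gamma_{m,\nu}(s)_j=\sum_{r\ge0}p_r(\beta_j)\,s^{\min(r,\nu)} .$$
This polynomial arc has the same endpoints as $\gamma_m$, and it converges to $\gamma_m$ in $C^1$ as $\nu\to\infty$.

**Lemma B.4.** *There is an absolute constant $C_2$ with the following property. Let $\nu,q\ge1$ be integers and let $\rho\ge1$. Suppose that local vectors $z^h,a^h,b^h$, for $h\in[q]$, satisfy for all weights*
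$$|z^h-y^m|\le\rho\mu^m,\qquad |a^h|\le\rho\mu^m,\qquad |b^h|\le(n\nu q\rho)^{-C_2n}\mu^m .$$
*Then there is a local staircase from $y^{m-1}$ to $y^m$, with at most $(n\nu q)^{C_2}$ steps, along which every $\omega\in\Omega_n$ has integral*
$$\int_{\gamma_{m,\nu}}\omega+\sum_{h=1}^qd\omega_{z^h}(a^h,b^h).$$

*Proof.* Let $N=n\nu$, and denote the coordinates of $\mathbb R^N$ by $\xi_{j,c}$, with $j\in[n]$ and $c\in[\nu]$. Define $\Phi:\mathbb R^N\to\mathbb R^n$ by
$$\Phi(\xi)_j=\sum_{r\ge0}p_r(\beta_j)\prod_{c\le\min(r,\nu)}\xi_{j,c}.$$
The components of $\Phi$ involve disjoint sets of variables, are affine in each variable, and have nonnegative coefficients. Hence $\Phi^*\omega\in\Omega_N$, and $\Phi$ maps staircases in $[0,1]^N$ to staircases. It maps the diagonal to $\gamma_{m,\nu}$.

For $u\in\mathbb R^n$, let $\hat u\in\mathbb R^N$ have coordinates $\hat u_{j,1}=u_j/\mu_j^m$, with all others zero. Then $\Phi(\mathbf 1+\hat u)=y^m+u$, and so
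$$d(\Phi^*\omega)_{\mathbf 1+\hat v}(\hat a,\hat b)=d\omega_{y^m+v}(a,b). \tag{10}$$

Put $\eta=(N\cdot nq)^{-C_1}$ and $\theta=\eta/(n\rho)$. For a triple $(z,a,b)=(z^h,a^h,b^h)$, the function $\lambda\mapsto d\omega_{y^m+\lambda(z-y^m)}(a,b)$ is a polynomial of degree less than $n$. Lagrange's formula with the nodes $0,\theta,\dots,(n-1)\theta$, evaluated at $\lambda=1$, gives
$$d\omega_z(a,b)=\sum_{k=0}^{n-1}d\omega_{y^m+k\theta(z-y^m)}\big(\theta a,\ \theta^{-1}c_kb\big),\qquad c_k=\prod_{l\ne k}\frac{1-l\theta}{(k-l)\theta}.$$
Here $|c_k|\le\theta^{1-n}$. The vectors $k\theta(z-y^m)$ and $\theta a$ are at most $\eta\mu^m$ in absolute value. With $C_2=4C_1+1$ we have $(n\nu q\rho)^{-C_2n}\le\eta\theta^n$, so the same bound holds for $\theta^{-1}c_kb$.

Apply Lemma B.3 to the images of these $nq$ triples under $u\mapsto\hat u$, and map the resulting staircase by $\Phi$. By (10), the integrals are as required. The number of steps is at most $1/\eta\le(n\nu q)^{C_2}$. At every vertex, the coordinates $\xi_{j,c}$ depend on no weight other than $\alpha_j$, so the image is local. ∎

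**Lemma B.5.** *For $m\in\mathbb Z$ and $\nu\ge1$ there are $n^2(\nu+1)$ triples $(z,a,b)$ of local vectors such that, for all $\omega\in\Omega_n$,*
$$\int_{\gamma_{m,\nu+1}}\omega-\int_{\gamma_{m,\nu}}\omega=\sum d\omega_z(a,b). \tag{11}$$
*For every $k>m$, each triple satisfies*
$$|z-y^k|\le2^{k-m+1}\mu^k,\qquad |a|\le2^{k-m}\mu^k,\qquad |b|\le2^{k-m}(4/5)^\nu\mu^k .$$
*Moreover, (11) is at most $C_\omega(4/5)^\nu$ in absolute value, where $C_\omega$ depends only on $\omega$.*

*Proof.* Let $\Gamma(s,t)=(1-t)\gamma_{m,\nu+1}(s)+t\gamma_{m,\nu}(s)$. By Stokes' theorem, the left side of (11) equals
$$\iint_{[0,1]^2}d\omega_\Gamma(\partial_s\Gamma,\partial_t\Gamma)\,ds\,dt .$$
The integrand is a polynomial of degree at most $n(\nu+1)$ in $s$ and at most $n$ in $t$. The product Gauss rule with $n(\nu+1)\times n$ nodes integrates it exactly, with positive coefficients of sum one. At a node with coefficient $w$, take $z=\Gamma$, $a=w\,\partial_s\Gamma$ and $b=\partial_t\Gamma$. These vectors are local, and (11) holds.

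Fix $j$ and write $\beta=\alpha_j2^{-m}$. Then $e^{-2\beta}\le z_j\le e^{-\beta}$ and $0\le a_j\le w\sum_rrp_r(\beta)=w\beta e^{-\beta}$. Also
$$0\le b_j=s^\nu(1-s)\sum_{r>\nu}p_r(\beta)\le(4/5)^\nu\sum_{r\ge1}(5/4)^{r-1}p_r(\beta)\le(4/5)^\nu\beta e^{-3\beta/4}.$$
Since $\beta e^{-3\beta/4}\le1$ and $z\in[0,1]^n$, the last assertion follows.

Now let $\beta'=\alpha_j2^{-k}\le\beta/2$. We have
$$\mu_j^k=2e^{-3\beta'/2}\sinh(\beta'/2)\ge\beta'e^{-3\beta'/2}\ge2^{m-k}\beta e^{-3\beta/4},$$
which gives the bounds on $a$ and $b$. Finally, the inequality $1-x^r\le r(1-x)$, with $x=e^{-\beta'}$ and $r=2^{k-m+1}$, gives
$$0\le y_j^k-z_j\le e^{-\beta'}\big(1-e^{-2\beta}\big)\le2^{k-m+1}\mu_j^k .\qquad\blacksquare$$

*Proof of Theorem 3.1.* Let $L=C_3n^2$, where the absolute integer constant $C_3$ is so large that, for all $n\ge2$,
$$4\,(4/5)^L\le(32n^3L^3)^{-C_2n}. \tag{12}$$
Put $\nu_k=L(|k|+1)$.

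**Distributing the corrections.** For $k\ge1$, assign to octave $k$ all the triples that Lemma B.5 produces for the pairs $(m,\nu)$ with
$$|m|<k,\qquad Lk\le\nu<L(k+1).$$
Their number $q_k$ is at most $4n^2L^2k^2$. Hence
$$n\nu_kq_k\le(2nLk)^3\le(8n^3L^3)^k .$$
Since $1\le k-m\le2k-1$, these triples satisfy the first two hypotheses of Lemma B.4 for octave $k$, with $\rho=4^k$. By (12) they also satisfy the third:
$$|b|\le\big(4(4/5)^L\big)^k\mu^k\le(n\nu_kq_k\rho)^{-C_2n}\mu^k .$$
To each octave $k\le0$ assign the single triple $(y^k,0,0)$.

For every $k\in\mathbb Z$, Lemma B.4 with $\nu=\nu_k$ now gives a local staircase $\Sigma_k$ from $y^{k-1}$ to $y^k$. Concatenate these staircases, giving the number $0$ to the first step of $\Sigma_0$. The result is a local staircase $\Sigma$ from $0$ to $\mathbf 1$. It defines keys $X_i\in i+n\mathbb Z$, and by locality the law of $X_i$ depends only on $n$, $i$ and $\alpha_i$.

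**Exactness.** Let $K\ge1$. The octaves with $|k|\le K$ receive the pairs $(m,\nu)$ with $|m|<K$ and $\nu_m\le\nu<\nu_K$, each exactly once. The differences (11) telescope, and we get
$$\sum_{|k|\le K}\int_{\Sigma_k}\omega=\sum_{|m|\le K}\int_{\gamma_{m,\nu_K}}\omega .$$
By the last assertion of Lemma B.5, the right side differs from $\sum_{|m|\le K}\int_{\gamma_m}\omega$ by at most $5C_\omega(2K+1)(4/5)^{\nu_K}$. This tends to zero as $K\to\infty$. So $\Sigma$ is equivalent to the curve $u\mapsto(u^{\alpha_j})_j$, and
$$\int_\Sigma\omega_{S,i}=\int_0^1\alpha_i\,u^{\sum_{j\in S}\alpha_j-1}\,du=\frac{\alpha_i}{\sum_{j\in S}\alpha_j}.$$
By (4), this is (1).

**Length.** A key of weight $\alpha$ comes from an octave of index at most $k$ with probability $e^{-\alpha2^{-k}}$. It therefore comes from outside the octaves $|k|\le K$ with probability at most $(\alpha+\alpha^{-1})2^{-K}$. This is at most $\varepsilon$ for
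$$K=\big\lceil|\log_2\alpha|+\log_2(2/\varepsilon)\big\rceil .$$
Those octaves contain at most $(2K+1)(2nLK)^{3C_2}$ steps in total, so their keys are bounded in absolute value by a fixed power of $nK$. This proves (2). ∎

### B.5 Lower bounds and top sets

For fixed $i$, equation (1) prescribes all joint moments of the indicators of the events $\{X_j<X_i\}$, $j\ne i$. By inclusion–exclusion,
$$\text{the random set }\{j:X_j<X_i\}\text{ has the same law as with Gumbel keys.} \tag{13}$$

*Proof of Corollary 3.5.* Let $T\subseteq S$ have $k\ge1$ elements. Up to a null set, the event that $T$ is the top set is the disjoint union, over $i\in T$, of the events $\{j\in S:X_j<X_i\}=S\setminus T$. Apply (13). ∎

*Proof of Theorem 3.2.* (a) Give all rows the weight $\alpha$. By (13), the number $Y$ of keys below $X_i$ is uniform on $\{0,\dots,n-1\}$. Let $x$ be an atom of $X_i$ of mass $p$. Given $X_i=x$, the variable $Y$ is a sum of independent indicators, with variance at most $n/4$. By Chebyshev's inequality it lies, with conditional probability at least $3/4$, in a fixed set of at most $2\sqrt n+1\le3\sqrt n$ integers. Hence $3p/4\le3/\sqrt n$.

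(b) By (a), $2M+1\ge(1-\varepsilon)\sqrt n/4\ge\sqrt n/8$.

For each integer $0\le r\le\log_4R$, take an integer median $x_r$ of the key of weight $4^r$, using row $1$ for even $r$ and row $2$ for odd $r$. Since $\varepsilon<1/2$, we have $|x_r|\le M$. If $x_{r+1}\le x_r$, the heavier of these two keys would fail to win with probability at least $1/4$, whereas (1) gives $1/5$. So the medians increase strictly, and $2M+1\ge\log_4R$.

Finally, let $k=2M+2$ and $w_r=1+r/k\in[1,2]$ for $r\in[k]$. The $k\times k$ matrix with entries
$$\frac1{w_r}\sum_{|x|\le M}P(X_{1,w_r}=x)\,P(X_{2,w_s}<x)$$
has rank at most $k-1$. By (1), it is entrywise within $\varepsilon$ of the Cauchy matrix $H=(1/(w_r+w_s))_{r,s}$. Therefore $1\le k^2\varepsilon\max_{r,s}|(H^{-1})_{rs}|$. The classical inversion formula for Cauchy matrices gives
$$|(H^{-1})_{rs}|=\frac{\prod_l(w_r+w_l)(w_s+w_l)}{(w_r+w_s)\prod_{l\ne r}|w_r-w_l|\ \prod_{l\ne s}|w_s-w_l|}\le(8e)^{2k},$$
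because $\prod_{l\ne r}|w_r-w_l|=(r-1)!\,(k-r)!/k^{k-1}\ge(2e)^{-k}$. Thus $1/\varepsilon\le(16e)^{2k}\le e^{8k}$, which is the third bound. ∎

## References

1. H. Abels and E. B. Vinberg. On free two-step nilpotent Lie semigroups and inequalities between random variables. *Journal of Lie Theory*, 29, 2019.
2. G. Aletti. Generation of discrete random variables in scalable frameworks. *Statistics & Probability Letters*, 132:99–106, 2018. Preprint on arXiv, November 2016.
3. P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
4. G. Brassard, L. Devroye and C. Gravel. Remote sampling with applications to general entanglement simulation. arXiv:1807.06649, 2018.
5. A. Z. Broder, M. Charikar, A. M. Frieze and M. Mitzenmacher. Min-wise independent permutations. *Journal of Computer and System Sciences*, 60:630–659, 2000.
6. J. K. Dagsvik. What independent random utility representations are equivalent to the IIA assumption? *Theory and Decision*, 80, 2016.
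7. P. S. Efraimidis and P. G. Spirakis. Weighted random sampling with a reservoir. *Information Processing Letters*, 97:181–185, 2006.
8. R. Ford, J. Grime, E. Harshbarger and B. Pollock. Go First Dice for five players and beyond. *Recreational Mathematics Magazine*, pages 75–87, 2023. doi:10.2478/rmm-2023-0004.
9. T. Gavenčiak, B. Haeupler and V. Rozhoň. General constructions of permutation-fair dice. arXiv:2610.15421, 2026.
10. K. Jetter, J. Stöckler and J. D. Ward. Error estimates for scattered data interpolation on spheres. *Mathematics of Computation*, 68:733–747, 1999.
11. C. J. Maddison. A Poisson process model for Monte Carlo. In *Perturbations, Optimization, and Statistics*. MIT Press, 2016.
12. R. Montgomery. *A Tour of Subriemannian Geometries, Their Geodesics and Applications*. American Mathematical Society, 2002.
13. J. I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology*, 15:109–144, 1977.
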